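\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Which Decomposable Norms Benefit from Group Sparsity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahsen and Vidyasagar \cite{AV14} proved that minimizing a sum of norms over
disjoint groups leads to near-ideal recovery, whichever norm is used inside
the groups, once the measurement matrix satisfies a compressibility
condition. For the Euclidean norm it is known that groups of size at least
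$\log(n/k)$ reduce the number of measurements from order $k\log(n/k)$ to
order $k$. Here it is shown that this saving depends on the inner norm, with
a threshold at $\ell_2$. For the $\ell_p$-norm with $1<p\le2$, the full
saving is attained. For $p>2$, if the group size and the number of active
groups are at least $\log(n/k)$, then \emph{every} matrix and \emph{every}
recovery algorithm require $k(\log(n/k))^{1-2/p}$ measurements, up to a power
of $\log\log(n/k)$. The exponent cannot be increased. In particular, in the
$\ell_1/\ell_\infty$-norm the optimal number of measurements is
$k(\log(n/k))^{1-o(1)}$, essentially that of unstructured sparsity, however
large the groups are.
\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing is concerned with recovering a nearly sparse vector
$x\in\R^n$ from $m\ll n$ linear measurements. For conventional $k$-sparsity
the sample size is well understood. Order $k\log(en/k)$ measurements suffice
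for $\ell_1$-norm minimization, and no stable algorithm can manage with fewer
\cite{Candes08,FR13}. The logarithm is the price of locating the support. If
the support is a union of a few prespecified groups, there are far fewer
possibilities, and one expects the price to fall. For the group LASSO, which
adds up the Euclidean norms of the groups, this is indeed the case
\cite{SPH09,EM09,HZ10}; see also \cite{BCDH10}.

Other norms are also used inside the groups. The $\ell_1/\ell_\infty$ penalty
is proposed in \cite{TVW05,Tropp06}, and the whole $\ell_1/\ell_p$ family in
\cite{ZRY09}. Ahsen and Vidyasagar \cite{AV14,AV15} treat all of these at
once. They show that every decomposable norm gives an error bounded by a
multiple of the group sparsity index plus a multiple of the noise, provided
that a group restricted isometry constant is small enough. Related sufficient
conditions are given in \cite{JKNP,RV16}. In \cite{AV14} the inner norm plays
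no role in the validity of the theorem, but it does affect how small the
isometry constant must be. The authors ask whether group sparsity really
reduces the sample size, and find their estimates inconclusive.

A sufficient condition cannot answer this question in the negative. Nor can
an analysis of one algorithm with Gaussian matrices, such as the study of
$\ell_1/\ell_\infty$ support recovery in \cite{NW11}, because a matrix adapted
to the norm might do better. The lower bounds of \cite{IR13} concern matrices
with a restricted isometry property in $\ell_1$. The schemes for general norms
in \cite{BIPRW16} are randomized, and their guarantee is for one vector at a
time. To our knowledge, the only lower bound for uniform group sparse recovery
that applies to all matrices is the one given by packing arguments, namely the
group LASSO rate itself \cite{DU18}. It leaves open the possibility that every
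decomposable norm attains this rate with a suitable matrix.

The present paper rules out that possibility and locates the threshold. Write
$L=\log(en/k)$, and suppose that the group size and the number of active
groups are at least $L$. The following statements are proved.
\begin{enumerate}
\item For the inner norm $\ell_p$ with $2<p\le\infty$, any matrix and any
algorithm need $kL^{1-2/p}/(\log 2L)^{C}$ measurements, up to a constant. The
same number is needed merely for \emph{exact} recovery of group sparse vectors
by $\ell_1/\ell_p$ minimization.
\item Order $kL$ measurements suffice for every inner norm. Hence the first
statement is sharp for $p=\infty$, up to the power of $\log L$, and
$\ell_\infty$ is essentially the worst inner norm. For finite $p>2$ it is sharp
in the same sense when the group size is of order $L$.
\item For $1<p\le2$, and more generally for subspaces of $L_1$ of nontrivial
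type, order $k$ measurements suffice.
\end{enumerate}
The first statement is the main result. The set of group sparse vectors does
not depend on $p$, and neither does the order of its metric entropy at a fixed
relative precision. Thus the sample size for uniform recovery is not
determined by the entropy of the model.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\ldots,n\}$. Throughout, $[n]$ is partitioned into groups
$G_1,\ldots,G_g$, each of size $B$. An integer $1\le s\le g$ is fixed, and
\[
n=gB,\qquad k=sB,\qquad L=\log(eg/s)=\log(en/k).
\]
Logarithms are natural. A union $\Lambda$ of at most $s$ groups is called a
\textbf{group $k$-sparse set}, and a vector supported in such a set is called
group $k$-sparse. The vector $x_\Lambda$ agrees with $x$ on $\Lambda$ and is
zero elsewhere.

Let $X=(\R^B,\nm{\cdot}_X)$ be a normed space. We call $\nm{\cdot}_X$ the
\textbf{inner norm}. The associated decomposable norm and sparsity index are
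\[
\nm{x}=\sum_{j=1}^g\nm{x_{G_j}}_X,\qquad
\sigma(x)=\min_{\Lambda}\nm{x_{\Lambda^c}},
\]
where $\Lambda$ ranges over group $k$-sparse sets. We also write
$\nm{x}_{p,1}=\sum_j\nm{x_{G_j}}_p$. The exponent conjugate to $p$ is $p'$. If
$A\in\R^{m\times n}$, then $a_c$ is its $c$-th column, and $A_j$ is the
submatrix formed by the columns in $G_j$. For probability vectors $\pi,\nu$ we
put $\KL(\pi\|\nu)=\sum_j\pi_j\log(\pi_j/\nu_j)$.

\section{Problem Formulation}\label{sec:prob}

Given $y=Ax+\eta$ with $\nm{\eta}_2\le\epsilon$, the algorithm of \cite{AV14},
with the same penalty and approximation norm, is
\begin{equation}\label{eq:alg}
\hat x\in\argmin_z\nm{z}\quad\text{s.t.}\quad\nm{y-Az}_2\le\epsilon .
\end{equation}
Its guarantee has the form
\begin{equation}\label{eq:ni}
\nm{\hat x-x}\le D\sigma(x)+D_2\epsilon .
\end{equation}
We ask how many rows $A$ must have for (\ref{eq:ni}) to hold with a constant
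$D$ independent of the dimensions. As in \cite{AV14}, the constant $D_2$ may
depend on $A$. For lower bounds we remove the noise and allow any algorithm.

\begin{definition}\label{def:ni}
A matrix $A\in\R^{m\times n}$ and a map $\Phi:\R^m\to\R^n$ form a
\textbf{$D$-near-ideal pair} if $\nm{\Phi(Ax)-x}\le D\sigma(x)$ for all
$x\in\R^n$. The least $m$ for which such a pair exists is denoted by $m_X(D)$,
and by $m_p(D)$ when $X=\ell_p^B$.
\end{definition}

The following reduction to the null space is standard; see
\cite{CDD09,FR13}.

\begin{lemma}\label{lem:nsp}
Consider the following conditions, each required for all $h\in\ker A$ and all
group $k$-sparse $\Lambda$:
\begin{align}
\nm{h}&\le D\nm{h_{\Lambda^c}},\label{eq:weak}\\
\nm{h_\Lambda}&\le\tfrac14\nm{h}.\label{eq:strong}
\end{align}
If $A$ belongs to a $D$-near-ideal pair, then (\ref{eq:weak}) holds. If
(\ref{eq:alg}) with $\epsilon=0$ recovers every group $k$-sparse vector, then
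(\ref{eq:weak}) holds with $D=2$. If (\ref{eq:strong}) holds, then
(\ref{eq:alg}) satisfies (\ref{eq:ni}) with $D=4$.
\end{lemma}

\begin{proof}
In a near-ideal pair $\Phi(0)=0$, so $\nm h\le D\sigma(h)$ on $\ker A$. For the
second claim, $h_\Lambda$ and $-h_{\Lambda^c}$ have the same measurements, so
$\nm{h_\Lambda}\le\nm{h_{\Lambda^c}}$. For the third, let $h=\hat x-x$ and let
$\Lambda$ attain $\sigma(x)$. From $\nm{\hat x}\le\nm x$ we get
$\nm h\le2\nm{h_\Lambda}+2\sigma(x)$. Applying (\ref{eq:strong}) to
$h-A^+Ah$, where $A^+$ is the pseudoinverse, gives
$\nm{h_\Lambda}\le\frac14\nm h+\frac54\nm{A^+Ah}$. Finally
$\nm{Ah}_2\le2\epsilon$.
\end{proof}

\section{A Known Result}\label{sec:known}

The bounds with which ours should be compared are as follows.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] For every $X$ and $D$, we have $m_X(D)\ge c(D)\,(k+sL)$ with
$c(D)>0$.
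\item[(b)] Suppose $\nm u_X\le\nm u_2\le d_X\nm u_X$ for all $u$. Then a
Gaussian matrix with $m\ge Cd_X^2(k+sL)$ rows satisfies (\ref{eq:strong}) with
high probability.
\end{enumerate}
\end{theorem}

In (a), the bound $m\ge k$ holds because (\ref{eq:weak}) makes $A$ injective on
any $s$ groups. The bound $m\ge csL$ follows by keeping one coordinate in each
group and applying the lower bound for $\ell_1$ instance optimality
\cite[Chapter 11]{FR13}. In (b), order $\delta^{-2}(k+sL)$ Gaussian rows give a
group restricted isometry constant $\delta$ of order $2k$. This implies
$\nm{h_\Lambda}_{2,1}\le C\delta\nm h_{2,1}$ on $\ker A$ \cite{EM09,FR13}, and
one takes $\delta$ to be a small multiple of $1/d_X$.

For $\ell_p^B$ one has $d_X^2=B^{|1-2/p|}$ after rescaling. So for every
$p\ne2$ the two bounds differ by a power of the group size. For $p=\infty$ the
compressibility condition of \cite{AV14} calls for an isometry constant of
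order $k^{-1/2}$, and the resulting sample size is at least of order $k^2$.

\section{Main Results}\label{sec:main}

This section contains two theorems. The first is a lower bound for all
matrices, and the second is a construction adapted to the inner norm.

\begin{theorem}\label{thm:lower}
Let $2<p\le\infty$ and $\kappa,D\ge1$. Suppose that the standard basis vectors
have norm one in $X$, and that $\nm u_X\le\kappa\nm u_p$ for all $u$. Put
\[
R=\min\{B,\,s,\,L\}.
\]
If $A\in\R^{m\times n}$ satisfies (\ref{eq:weak}), then
\begin{equation}\label{eq:main}
m\ \ge\ c\,k\,\frac{R^{1-2/p}}{(\log 2R)^{C}} .
\end{equation}
Here $C$ is an absolute constant, and $c>0$ depends only on $\kappa D$.
\end{theorem}

The idea of the proof is easiest to see for $p=\infty$. Place $s$ spikes with
random signs in random groups. Condition (\ref{eq:weak}) supplies a dual
certificate $y$ such that $\nm{A_j^ty}_1\le1$ for every $j$. A dimension count
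forces $\nm{A_j^ty}_2^2$ to be of order at least $k/m$ on average. So
$A_j^ty$ must have entries of size about $k/m$ or more. If the spikes produced
such entries independently, then about a fraction $e^{-Cm/k}$ of the groups
would receive too many of them. This suggests that $m/k$ is at least of order
$L$.

There are two obstacles. The certificate is a nonlinear function of all the
spikes, and may balance their contributions. Moreover, $A$ may work well for
uniformly random groups and fail only for carefully chosen ones. Lemma
\ref{lem:pos} deals with the second obstacle by selecting a distribution on the
groups through a determinant minimization. Determinant potentials are familiar
from results on isotropic position such as \cite{Forster02}, and the removal of
columns of high leverage is in the spirit of \cite{CLMMPS15}. Lemma
\ref{lem:lin} deals with the first obstacle by a signed average of noise
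operators. This device comes from Pisier's bound on the $K$-convexity constant
\cite[Chapter 2]{Pisier89}. Lemmas \ref{lem:group} and \ref{lem:boost} then
make the counting argument precise.

We fix some notation for these four lemmas. Let $\bar D=\kappa D$, let $N\ge3$
be an integer, and put
\[
r=2^N,\qquad q=\min\{p,N\},\qquad\alpha=1-2/q,
\]
\[
K=36N^2,\qquad K_1=(4KN)^2,\qquad\delta=\frac1{8\bar D(N+1)},\qquad
\tau=\frac{2m\log(r+1)}B .
\]
We assume that $A$ has rank $m$, that it satisfies (\ref{eq:weak}), and that
\begin{equation}\label{eq:param}
B\ge r,\qquad s\ge K_1r/\delta,\qquad\log(g/s)\ge8r\log(r+1),\qquad m\le rk .
\end{equation}
The notation $P\lesssim Q$ means $P\le C_0N^{C_1}Q$, where $C_1$ is absolute
and $C_0$ depends only on $\bar D$. For a probability vector $\pi$ on $[g]$ and
a set $V\subseteq[n]$, define
\[
\Gamma(\pi,V)=\sum_{j=1}^g\pi_j\sum_{c\in V\cap G_j}a_ca_c^t+\frac1{rg}AA^t .
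\]

\begin{lemma}\label{lem:pos}
After multiplying $A$ on the left by an invertible matrix, one can find a
probability vector $\nu$ on $[g]$ with positive entries, and a set
$U\subseteq[n]$, such that:
\begin{enumerate}
\item[(i)] $\Gamma(\nu,U)=I$.
\item[(ii)] $\sum_j\nu_j|G_j\setminus U|\le B/2$, and $\nu(S)\le1/4$ whenever
$S\subseteq[g]$ and $|S|\le s$.
\item[(iii)] $\nm{a_c}_2^2\le\tau$ for all $c\in U$.
\item[(iv)] For every probability vector $\pi$, the matrix $\Gamma(\pi,U)$ has
at most $6(m/r)\KL(\pi\|\nu)$ eigenvalues smaller than $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_0$ be uniform on $[g]$, and let $(\nu,U)$ minimize
\[
F(\pi,V)=\log\det\Gamma(\pi,V)+\tau\sum_j\pi_j|G_j\setminus V|
+\frac mr\KL(\pi\|\nu_0).
\]
A minimizer exists by compactness. All $\nu_j$ are positive, because the first
two terms are smooth in $\pi$, while the last has inward derivative $-\infty$
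at the boundary of the simplex. Replace $A$ by $\Gamma(\nu,U)^{-1/2}A$. This
preserves $\ker A$, changes $F$ by a constant, and gives (i).

We have $F(\nu,U)\le F(\nu_0,[n])$ and
$\Gamma(\nu_0,[n])\preceq(r+1)\Gamma(\nu,U)$. Hence the last two terms of
$F(\nu,U)$ add up to at most $m\log(r+1)$. This proves the first part of (ii),
and shows that $\KL(\nu\|\nu_0)\le r\log(r+1)$. For $|S|\le s$, the log-sum
inequality gives $\KL(\nu\|\nu_0)\ge\nu(S)\log(g/s)-\log2$. Now
(\ref{eq:param}) gives the second part of (ii).

Deleting $c\in U\cap G_j$ from $U$ changes $F$ by
$\log(1-\nu_j\nm{a_c}_2^2)+\tau\nu_j$. This is nonnegative, which implies
(iii).

For (iv), write $\Gamma=\Gamma(\pi,U)$. The derivative of $F(\cdot,U)$ at $\nu$
in the direction $\pi-\nu$ vanishes, that is,
\[
\tr(\Gamma-I)+\sum_j(\pi_j-\nu_j)
\Big(\tau|G_j\setminus U|+\frac mr\log(g\nu_j)\Big)=0 .
\]
Subtracting this identity from $F(\pi,U)-F(\nu,U)\ge0$ yields
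\[
\tr(\Gamma-I-\log\Gamma)\le\frac mr\KL(\pi\|\nu).
\]
The function $x-1-\log x$ is nonnegative, and exceeds $1/6$ for $x<1/2$.
\end{proof}

From now on $A$, $\nu$ and $U$ are as in Lemma \ref{lem:pos}. Let $\omega$ be
the random element of $[n]$ obtained by drawing $j$ from $\nu$ and then drawing
a uniform element of $G_j$. Let $\omega_1,\ldots,\omega_s$ be independent
copies of $\omega$, and let $\xi_1,\ldots,\xi_s$ be independent uniform signs,
independent of the $\omega_l$.

\begin{lemma}\label{lem:lin}
There is a function $v:[n]\to\R^m$, vanishing outside $U$, with the following
properties for all $j\in[g]$.
\begin{enumerate}
\item[(i)] $\E\ip{v(\omega)}{a_\omega}\ge1/(4\bar D)$.
\item[(ii)] $\nm{A_j^tv(\omega)}_{q'}\le1$ always,
$s\E\nm{A_j^tv(\omega)}_2^2\le1$, and $s\E\nm{v(\omega)}_2^2\le2$.
\item[(iii)] The random vector $Y=\sum_l\xi_lv(\omega_l)$ can be written as
$Y'+Y''$, where $\nm{A_j^tY'}_{q'}\le K$ always,
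$\E\nm{A_j^tY''}_2^2\le K^2r^{-6}$, and $\E\nm{Y''}_2^2\le2K^2r^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $x$ is supported in a group $k$-sparse set $\Lambda$, and $Az=Ax$.
Applying (\ref{eq:weak}) to $z-x$ gives
\[
\nm x\le\nm{z_\Lambda}+(D-1)\nm{z_{\Lambda^c}}\le D\nm z\le\bar D\nm z_{q,1}.
\]
By duality for the quotient norm $w\mapsto\min\{\nm z_{q,1}:Az=w\}$, there is
a vector $y(x)\in\R^m$ with
\begin{equation}\label{eq:cert}
\ip{y(x)}{Ax}\ge\nm x/\bar D,\qquad\max_j\nm{A_j^ty(x)}_{q'}\le1 .
\end{equation}
Choose these vectors so that $y(-x)=-y(x)$. Now put
\[
x=\sum_{l:\,\omega_l\in U}\xi_le_{\omega_l},\qquad y=y(x),\qquad
v(c)=\E[\,y\mid\xi_1=1,\ \omega_1=c\,],
\]
where $e_c$ is the $c$-th basis vector. By symmetry, $\E y=0$ and
$\E[y\mid\xi_l,\omega_l]=\xi_lv(\omega_l)$. If $\omega_1\notin U$, then $y$ does
not depend on $\xi_1$. Hence $v$ vanishes outside $U$.

An index $l$ contributes one to $\nm x$ if $\omega_l\in U$ and no other
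$\omega_{l'}$ lies in the same group. By Lemma \ref{lem:pos}(ii), this has
probability at least $1/2-1/4$. Therefore
$s\E\ip{v(\omega)}{a_\omega}=\E\ip y{Ax}\ge s/(4\bar D)$, which is (i).

Let $y=\sum_{i=1}^sy_i$ be the Hoeffding decomposition of $y$ by degree, with
respect to the independent pairs $(\xi_l,\omega_l)$; see
\cite[Section 8.3]{OD14}. Then $y_1=Y$. Since $q'\le2$, orthogonality and
(\ref{eq:cert}) give
\begin{equation}\label{eq:pars}
\sum_i\E\nm{A_j^ty_i}_2^2=\E\nm{A_j^ty}_2^2\le1 .
\end{equation}
Also, Lemma \ref{lem:pos}(i) implies that for all $u\in\R^m$,
\begin{equation}\label{eq:eucl}
\nm u_2^2\le\sum_j\Big(\nu_j+\frac1{rg}\Big)\nm{A_j^tu}_2^2 .
\end{equation}
The three claims in (ii) follow from (\ref{eq:cert}), (\ref{eq:pars}) and
(\ref{eq:eucl}).

For $0\le\rho\le1$, the vector $T_\rho y=\sum_i\rho^iy_i$ is the average of $y$
over resampling each pair independently with probability $1-\rho$. Thus
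$\nm{A_j^tT_\rho y}_{q'}\le1$. Markov's inequality for polynomials states that
$|P'(0)|\le4a^2\max_{[0,1/2]}|P|$ if $P$ has degree at most $a$. Take $a=3N$.
By the Hahn--Banach theorem there is a signed measure $\mu$ on $[0,1/2]$, of
total variation at most $K$, such that $\int P\,d\mu=P'(0)$ for all these
polynomials. Put $Y'=\int T_\rho y\,d\mu(\rho)$. Then
$\nm{A_j^tY'}_{q'}\le K$, and
\[
Y''=Y-Y'=-\sum_{i>3N}\Big(\int\rho^i\,d\mu\Big)y_i .
\]
Each coefficient has absolute value at most $K2^{-3N}=Kr^{-3}$. So (iii)
follows from (\ref{eq:pars}) and (\ref{eq:eucl}).
\end{proof}

The next two lemmas concern a single scale $t\in[1,r]$. Define
\[
\theta=t^{-1/q'},\qquad z_c(\omega)=\ip{a_c}{v(\omega)},\qquad
H_c=s\,\E\min\{z_c(\omega)^2,\ \theta|z_c(\omega)|\}.
\]
We shall use the identities $t\theta^2=\theta t^{1/q}=t^{-\alpha}$.

\begin{lemma}\label{lem:group}
For every $j$, we have $\sum_{c\in G_j}\min\{H_c,\theta^2\}\le K_1t^{-\alpha}$.
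\end{lemma}

\begin{proof}
Write $V_c=\min\{H_c,\theta^2\}$ and $V=\sum_{c\in G_j}V_c$. Let $\varphi(z)$ be
the point of $[-\theta,\theta]$ nearest to $z$. For $c\in G_j$ put
\[
b_c=\min\{1,\theta H_c^{-1/2}\},\qquad
f_c=b_c\sum_l\xi_l\varphi(z_c(\omega_l)),
\]
with $b_c=1$ if $H_c=0$. Thus $f_c$ is a sum of independent symmetric variables
bounded by $\theta$, and $\E f_c^2\le V_c$. Since $\cosh u\le1+u^2$ on
$[-1,1]$,
\[
\E\cosh(f_c/\theta)-1\le e^{V_c/\theta^2}-1\le2V_c/\theta^2 .
\]
For $q\ge2$ and real $u$ one has $|u|^q\le q^q(\cosh u-1)$. Hence
$\E\nm f_q^q\le2q^q\theta^{q-2}V$.

On the other hand, $\E\ip f{A_j^tY}=\sum_{c\in G_j}b_cH_c\ge V$. Splitting $Y$
as in Lemma \ref{lem:lin}(iii) therefore gives
\[
V\le Kq\,(2\theta^{q-2}V)^{1/q}+Kr^{-3}V^{1/2}.
\]
One of the two terms on the right is at least $V/2$. If it is the first, then
$V^{1/q'}\le4KN\theta^\alpha$, and so $V\le(4KN)^{q'}t^{-\alpha}$. If it is the
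second, then $V\le4K^2r^{-6}$. Both bounds are at most $K_1t^{-\alpha}$.
\end{proof}

Lemma \ref{lem:group} controls the squares of the entries below $\theta$, but
only the absolute values of those above $\theta$. The next lemma is the central
step. It controls the squares of the large entries as well, at the cost of a
subspace of small dimension.

\begin{lemma}\label{lem:boost}
For each $t\in[1,r]$ there is a random subspace $Q_t\subseteq\R^m$, depending
only on $\omega_2,\ldots,\omega_s$, and an event $\mathcal E_t$ of probability
at least $1-\delta$, such that
\[
\E\dim Q_t\lesssim\frac{mt}r,\qquad
s\,\E\big[\mathbf 1_{\mathcal E_t}\dist(v(\omega_1),Q_t)^2\big]
\lesssim t^{-\alpha}.
\]
Here $\dist$ is Euclidean distance.
\end{lemma}

\begin{proof}
Let $U'=\{c\in U:H_c\le\theta^2\}$. By Lemma \ref{lem:group}, for every $j$,
\begin{equation}\label{eq:reg}
|(U\setminus U')\cap G_j|\le K_1t,\qquad
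\sum_{c\in U'\cap G_j}H_c\le K_1t^{-\alpha}.
\end{equation}
Let $\tilde z_c(\omega)=z_c(\omega)$ if $c\in U'$ and $|z_c(\omega)|>\theta$,
and let $\tilde z_c(\omega)=0$ otherwise. Put
\[
W_j(\omega)=1+\frac1\theta\sum_{c\in G_j}|\tilde z_c(\omega)| .
\]
Either $W_j=1$ or $W_j>2$. Lemma \ref{lem:lin}(ii) and (\ref{eq:reg}) give,
respectively,
\begin{equation}\label{eq:W}
W_j-1\le\sum_{c\in G_j}|z_c/\theta|^{q'}\le t,\qquad
\E(W_j-1)\le K_1t/s .
\end{equation}

\emph{Step 1: Reweighting the groups.}
We favor the groups in which many spikes produce large entries. Define
\[
w_j=\prod_{l=1}^sW_j(\omega_l),\qquad Z=\sum_j\nu_jw_j,\qquad
\pi_j=\frac{\nu_jw_j}Z,\qquad n_j=|\{l:W_j(\omega_l)>1\}| .
\]
Then $Z\ge1$ and $n_j\le2\log w_j$. Let $w_j^l$, $Z^l$, $\pi_j^l$ and $n_j^l$ be
the same quantities with the index $l$ omitted. They are independent of
$\omega_l$.

Put $\zeta=1/\log(r+1)$, so that $W_j^\zeta\le e$. Then
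$W_j^{1+\zeta}-1\le5(W_j-1)$, both when $W_j=1$ and when $W_j>2$. By
(\ref{eq:W}) and independence, $\E w_j^{1+\zeta}\le e^{5K_1t}$. Two
applications of Jensen's inequality, together with $Z\ge1$, give
\[
\E\sum_j\pi_j\log w_j\le\frac1\zeta\,\E\log\sum_j\nu_jw_j^{1+\zeta}
\le\frac{5K_1t}\zeta .
\]
Since $\KL(\pi\|\nu)\le\sum_j\pi_j\log w_j$, it follows that
\begin{equation}\label{eq:ent}
\E\,\KL(\pi\|\nu)\lesssim t,\qquad\E\sum_j\pi_jn_j\lesssim t .
\end{equation}
The same argument proves (\ref{eq:ent}) for $\pi^l$ and $n_j^l$.

Put $\beta=K_1t/(\delta s)$, which is at most one by (\ref{eq:param}). Let
$\chi_l$ be the indicator of the event
\[
\sum_j\pi_j^l\,(W_j(\omega_l)-1)\le\beta .
\]
By (\ref{eq:W}) and independence, this event has probability at least
$1-\delta$. We take $\mathcal E_t=\{\chi_1=1\}$. If $\chi_l=1$, then
$Z/Z^l\le2$, and hence
\begin{equation}\label{eq:dom}
\pi_j^l\le2\pi_j/W_j(\omega_l)\quad\text{for all }j .
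\end{equation}

\emph{Step 2: A test vector.}
Say that $c\in G_j$ is crowded for $l$ if
\[
\sum_{l'\ne l}|\tilde z_c(\omega_{l'})|/W_j(\omega_{l'})>\theta .
\]
Since $\sum_{c\in G_j}|\tilde z_c(\omega)|/W_j(\omega)<\theta$, at most $n_j^l$
elements of $G_j$ are crowded for $l$. Let $U^l$ consist of the elements of
$U'$ that are not crowded for $l$. This set does not depend on $\omega_l$.
Define vectors $h^l,h\in\R^n$ by
\[
h_c^l=\chi_l\,\pi_j^l\,\tilde z_c(\omega_l)\,\mathbf 1\{c\in U^l\}
\quad(c\in G_j),\qquad h=\sum_l\xi_lh^l .
\]
The vectors $h^l$ do not depend on the signs.

Let $c\in G_j$. If $c\in U^l$ for some $l$, then the sum of
$|\tilde z_c(\omega_{l'})|/W_j(\omega_{l'})$ over all $l'$ is at most
$2\theta$. Otherwise $h_c=0$. So (\ref{eq:dom}) gives
\[
\nm{h_{G_j}}_\infty\le4\theta\pi_j,\qquad
\nm{h_{G_j}}_1\le2\theta\pi_jn_j,
\]
and consequently $\nm{h_{G_j}}_q\le4\theta\pi_jn_j^{1/q}$. By Jensen's
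inequality and (\ref{eq:ent}),
\begin{equation}\label{eq:hq}
\E\nm h_{q,1}\lesssim\theta t^{1/q}=t^{-\alpha}.
\end{equation}
Next, $\nm{h^l}_1\le\theta\beta$ by the definition of $\chi_l$, and $h^l$ is
supported in $U$. Lemma \ref{lem:pos}(iii) and $m\le rk$ therefore give
\begin{equation}\label{eq:h2}
\E\nm{Ah}_2^2=\sum_l\E\nm{Ah^l}_2^2\le s\tau\theta^2\beta^2
\lesssim\frac mk\,t^2\le r^3 .
\end{equation}
Combining (\ref{eq:hq}) and (\ref{eq:h2}) with Lemma \ref{lem:lin}(iii), we
obtain
\[
\E\ip{Ah}Y\le K\,\E\nm h_{q,1}
+\big(\E\nm{Ah}_2^2\big)^{1/2}\big(\E\nm{Y''}_2^2\big)^{1/2}
\lesssim t^{-\alpha}.
\]
Averaging over the signs and using symmetry in $l$, this reads
\begin{equation}\label{eq:heavy}
s\,\E\Big[\chi_1\sum_j\pi_j^1\sum_{c\in U^1\cap G_j}
\tilde z_c(\omega_1)^2\Big]\lesssim t^{-\alpha}.
\end{equation}

\emph{Step 3: The subspace.}
Let $\Gamma'=\Gamma(\pi^1,U^1)$, which depends only on
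$\omega_2,\ldots,\omega_s$. We claim that
\begin{equation}\label{eq:quad}
s\,\E\big[\chi_1\,v(\omega_1)^t\,\Gamma'\,v(\omega_1)\big]\lesssim t^{-\alpha}.
\end{equation}
The entries with $|z_c(\omega_1)|>\theta$ are covered by (\ref{eq:heavy}). The
remaining entries contribute at most $K_1t^{-\alpha}$, by (\ref{eq:reg}) and
the independence of $\pi^1$ and $\omega_1$. The term $AA^t/(rg)$ contributes at
most $1/r$, by Lemma \ref{lem:lin}(ii). This proves (\ref{eq:quad}).

Let $Q_t$ be spanned by the eigenvectors of $\Gamma'$ with eigenvalues below
$1/4$. Then $\dist(u,Q_t)^2\le4u^t\Gamma'u$ for every $u$, so the second
assertion of the lemma follows from (\ref{eq:quad}).

For the first assertion, put $\Delta=\Gamma(\pi^1,U)-\Gamma'$. This matrix is
positive semidefinite. By Lemma \ref{lem:pos}(iii) and (\ref{eq:reg}),
\[
\tr\Delta\le\tau\sum_j\pi_j^1(K_1t+n_j^1).
\]
At most $4\tr\Delta$ eigenvalues of $\Delta$ exceed $1/4$. If a unit vector
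$u\in Q_t$ is orthogonal to the corresponding eigenvectors, then
$u^t\Gamma(\pi^1,U)u<1/2$. Hence Lemma \ref{lem:pos}(iv) gives
\[
\dim Q_t\le6\frac mr\KL(\pi^1\|\nu)+4\tr\Delta .
\]
Since $B\ge r$, we have $\tau\lesssim m/r$. Now take expectations and use
(\ref{eq:ent}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By deleting dependent rows we may assume that $A$ has rank $m$. There is an
absolute constant $C_2$ such that the first three conditions in
(\ref{eq:param}) hold whenever $C_2\bar DN^72^N\le R$. If no $N\ge3$ satisfies
this inequality, then $R$ is bounded in terms of $\bar D$, and (\ref{eq:main})
follows from $m\ge k$. Otherwise take the largest such $N$. Then
$N\le\log_2R$ and $R\lesssim r$. Also $r^\alpha\ge r^{1-2/p}/4$, by the choice
of $q$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
r^\alpha\lesssim m/k .
\end{equation}
This is clear if $m>rk$, so we may assume all of (\ref{eq:param}).

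Apply Lemma \ref{lem:boost} with $t=2^i$ for $0\le i\le N$. Put
\[
F_{-1}=\{0\},\qquad F_i=F_{i-1}+Q_{2^i}\quad(0\le i\le N),\qquad
F_{N+1}=\R^m .
\]
Let $P_i$ be the orthogonal projection onto $F_i\cap F_{i-1}^\perp$. The
projections $P_0,\ldots,P_{N+1}$ add up to $I$ and are independent of
$\omega_1$. Let $\chi$ be the indicator of the intersection of the events
$\mathcal E_{2^i}$. Write $v=v(\omega_1)$ and
$a=a_{\omega_1}\mathbf 1\{\omega_1\in U\}$. By Lemma \ref{lem:lin}, we have
$|\ip va|\le1$ and
\begin{equation}\label{eq:corr}
\E[\chi\ip va]\ge\frac1{4\bar D}-(N+1)\delta=\frac1{8\bar D}.
\end{equation}

Lemma \ref{lem:pos}(i) shows that $\E\,aa^t\preceq I/B$. So for
$0\le i\le N+1$,
\[
\E\nm{P_ia}_2^2\le\frac{\E\dim F_i}B\lesssim\frac{m2^i}{rB},\qquad
\E\big[\chi\nm{P_iv}_2^2\big]\lesssim\frac{2^{-i\alpha}}s .
\]
The second estimate follows from Lemma \ref{lem:lin}(ii) when $i=0$. When
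$i\ge1$ it follows from Lemma \ref{lem:boost}, since the range of $P_i$ is
orthogonal to $Q_{2^{i-1}}$. By (\ref{eq:corr}) and the Cauchy--Schwarz
inequality,
\[
\frac1{8\bar D}\le\sum_{i=0}^{N+1}\E\big[\chi\ip{P_iv}{P_ia}\big]
\lesssim\sum_{i=0}^{N+1}\Big(\frac mk\cdot\frac{2^{i(1-\alpha)}}r\Big)^{1/2}
\lesssim\Big(\frac m{k\,r^\alpha}\Big)^{1/2}.
\]
This is (\ref{eq:goal}).
\end{proof}

We turn to upper bounds. The next theorem reduces the design of $A$ to a
property of a single group. Its proof adapts the expander argument given in
\cite{BGIKS08} for the $\ell_1$-norm.

\begin{theorem}\label{thm:upper}
Let $Z$ be a normed space of dimension $b$, let $1<\varrho\le\infty$, and let
$S_1,\ldots,S_d:\R^B\to Z$ be linear maps such that, for all $u$,
\begin{equation}\label{eq:sketch}
\nm u_X\le\frac1d\sum_{a=1}^d\nm{S_au}_Z
\le\Big(\frac1d\sum_{a=1}^d\nm{S_au}_Z^\varrho\Big)^{1/\varrho}
\le\kappa\nm u_X .
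\end{equation}
For $\varrho=\infty$ the third expression is a maximum. Put
$\gamma=\frac12(8\kappa)^{-\varrho'}$. If $d\ge3L/\gamma$, then there is a matrix
with at most $16\,sdb/\gamma$ rows that satisfies (\ref{eq:strong}).
\end{theorem}

\begin{proof}
Let $M=\lceil2e^2s/\gamma\rceil\le16s/\gamma$. We first find maps
$\beta_1,\ldots,\beta_d:[g]\to[M]$ such that
\begin{equation}\label{eq:exp}
\sum_a|\beta_a(S)|\ge(1-\gamma)d|S|\quad\text{whenever }|S|\le2s .
\end{equation}
Choose all values independently and uniformly. Fix $S$ of size $t\le2s$, and
reveal the values on $S$ one at a time. Each repeats an earlier value of the
same map with conditional probability at most $t/M$. So, with
$u=\lceil\gamma dt\rceil$, the probability that (\ref{eq:exp}) fails for $S$ is
at most
\[
\binom{dt}u(t/M)^u\le\Big(\frac t{2es}\Big)^{\gamma dt}.
\]
There are at most $(eg/t)^t$ such sets, and $\gamma d\ge L+2$. The total failure
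probability is therefore at most $\sum_{t\ge1}(2e^2)^{-t}<1$.

Define $A:\R^n\to Z^{dM}$ by
\[
(Ah)_{a,i}=\sum_{j:\,\beta_a(j)=i}S_ah_{G_j},\qquad a\in[d],\ i\in[M].
\]
Let $Ah=0$, and number the groups so that $\nm{h_{G_j}}_X$ is nonincreasing.
Let $I_j$ be the set of $a$ such that $\beta_a(j)=\beta_a(i)$ for some
$i\le\min\{j-1,s\}$. Then
\begin{equation}\label{eq:coll}
\sum_{j\le t}|I_j|\le2\gamma dt\quad\text{for all }t\le g .
\end{equation}
For $t\le s$ this follows from (\ref{eq:exp}) applied to $[t]$. For $t>s$, split
$\{s+1,\ldots,t\}$ into at most $t/s$ sets $T$ of size at most $s$, and apply
(\ref{eq:exp}) to each $[s]\cup T$.

If $i\le s$ and $a\notin I_i$, then every other $j$ with
$\beta_a(j)=\beta_a(i)$ has $a\in I_j$. The vectors $S_ah_{G_j}$ for these $j$
add up to $-S_ah_{G_i}$, and no pair $(a,j)$ arises from two different $i$.
Together with (\ref{eq:sketch}) and H\"older's inequality, this gives
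\[
\sum_{i\le s}\nm{h_{G_i}}_X
\le\frac2d\sum_{j=1}^g\sum_{a\in I_j}\nm{S_ah_{G_j}}_Z
\le2\kappa\sum_{j=1}^g\Big(\frac{|I_j|}d\Big)^{1/\varrho'}\nm{h_{G_j}}_X .
\]
By concavity and (\ref{eq:coll}),
$\sum_{j\le t}(|I_j|/d)^{1/\varrho'}\le t(2\gamma)^{1/\varrho'}$ for every $t$.
Summation by parts now bounds the right side by
$2\kappa(2\gamma)^{1/\varrho'}\nm h=\nm h/4$.
\end{proof}

\section{Special Cases}\label{sec:spec}

We now apply these theorems to particular inner norms. Every matrix below
satisfies (\ref{eq:strong}), so each upper bound is attained by the convex
program (\ref{eq:alg}) with $D=4$.

\paragraph{An arbitrary inner norm.}
In Theorem \ref{thm:upper} take $Z=X$, $S_a=I$, $\varrho=\infty$, $\kappa=1$
and $d=\lceil48L\rceil$. This is the vector-valued form of the construction in
\cite{BGIKS08}, and it gives
\begin{equation}\label{eq:all}
m_X(4)\le CkL\quad\text{for every }X .
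\end{equation}

\paragraph{The $\ell_p$-norm with $1<p\le2$, and subspaces of $L_1$.}
Suppose $X$ is isometric to a subspace of $L_1$ and has Rademacher type $p>1$
with constant $T$. This includes $\ell_p^B$ for $1<p\le2$, with $T$ independent
of $B$. We use two known facts.

First, there is a linear map $J:X\to\ell_1^{d_0}$ with $d_0=O(B)$ and
$\nm u_X\le\nm{Ju}_1\le3\nm u_X$. For $\ell_p^B$ this is proved in
\cite{JS82,FLM77}, with a constant depending on $p$. For all subspaces of $L_1$
it follows from \cite[Theorem 3]{RR26}. Second, put $\varrho=(1+p)/2$. The
Maurey--Nikishin factorization theorem \cite[Section 7.1]{AK06} provides a
positive probability vector $\mu$ on $[d_0]$ such that
\[
\Big(\sum_i\mu_i^{1-\varrho}|(Ju)_i|^\varrho\Big)^{1/\varrho}
\le\kappa_0\nm u_X\quad\text{for all }u,
\]
where $\kappa_0$ depends only on $p$ and $T$.

Put $k_i=\lceil d_0\mu_i\rceil$ and $d_1=\sum_ik_i\le2d_0$. Form a list
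containing $k_i$ copies of the functional $u\mapsto d_1(Ju)_i/k_i$ for each
$i$. The mean of their absolute values is $\nm{Ju}_1$, and the mean of order
$\varrho$ is at most $2\kappa_0\nm u_X$. So (\ref{eq:sketch}) holds with $Z=\R$
and $\kappa=2\kappa_0$. Repeat the list until its length is at least
$3L/\gamma$. Theorem \ref{thm:upper} then gives
\begin{equation}\label{eq:type}
m_X(4)\le C(p,T)\,(k+sL).
\end{equation}
This matches Theorem \ref{thm:known}(a) for all $g$, $s$ and $B$. For
$\ell_p^B$ it removes the factor $B^{2/p-1}$ from Theorem \ref{thm:known}(b).

\paragraph{The $\ell_p$-norm with $2<p<\infty$.}
Suppose $B\ge L$, and put $B_0=\lfloor L^{(2p-2)/(p^2-2p+2)}\rfloor\le L$. If
$d\ge C_pB_0^{p/2}$, then suitably scaled Gaussian vectors
$f_1,\ldots,f_d\in\R^{B_0}$ satisfy, with high probability,
\[
\nm w_2\le\frac1d\sum_a|\ip{f_a}w|
\le\Big(\frac1d\sum_a|\ip{f_a}w|^p\Big)^{1/p}\le C_p\nm w_2
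\quad\text{for all }w .
\]
These are the estimates for Euclidean sections of $\ell_1^d$ and $\ell_p^d$ in
\cite{FLM77}. Cut $u\in\R^B$ into $b=\lceil B/B_0\rceil$ pieces
$u^{(i)}\in\R^{B_0}$, padding with zeros, and let
$S_au=(\ip{f_a}{u^{(i)}})_{i\le b}\in\ell_p^b$. By Minkowski's inequality and
$\nm w_p\le\nm w_2\le B_0^{1/2-1/p}\nm w_p$, condition (\ref{eq:sketch}) holds
with $\varrho=p$ and $\kappa=C_pB_0^{1/2-1/p}$. Then $1/\gamma$ is of order
$B_0^{(p-2)/(2p-2)}$. By the choice of $B_0$, we may take $d$ of order
$L/\gamma$. Theorem \ref{thm:upper} gives order $kLB_0^{-1/(p-1)}$ rows, that
is,
\begin{equation}\label{eq:mid}
m_p(4)\le C_p\,k\,L^{1-2/(p^2-2p+2)} .
\end{equation}

\paragraph{Few active groups.}
The number $s$ cannot be omitted from the definition of $R$ in Theorem
\ref{thm:lower}. To see this we use a grid version of the induced matching
constructions of \cite{FLNRRS02}. Let $w=4s$, and suppose first that
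$B=w^{g-1}$. Index the rows by $[w]\times[w]^g$, and index $G_j$ by the lines
of $[w]^g$ parallel to the $j$-th axis. The column of such a line has ones in
the rows $(x_j,x)$ with $x$ on the line, and zeros elsewhere. Then
$A_j^tA_j=wI$. If $i\ne j$, a line in either direction contains exactly one
point with $x_i=x_j$, so $A_i^tA_j$ is a permutation matrix. Thus $Ah=0$ implies
$w\nm{h_{G_i}}_p\le\nm h_{p,1}$, which gives (\ref{eq:strong}) with $m=w^2B$.
For larger $B$, take a direct sum of copies and delete the surplus columns. We
conclude that for every $p$,
\begin{equation}\label{eq:few}
m_p(4)\le32\,sk\quad\text{if }B\ge(4s)^{g-1}.
\end{equation}

\paragraph{The sorted $\ell_1$-norm.}
Suppose the inner norm is $\sum_i\lambda_iu_i^*$, where $u^*$ is the decreasing
rearrangement of $|u|$ and $1=\lambda_1\ge\lambda_2\ge\cdots\ge0$. By H\"older's
inequality, Theorem \ref{thm:lower} applies with $\kappa=\nm\lambda_{p'}$. For
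instance, let $\lambda_i=i^{-a}$ with $1/2<a\le1$. Then $\kappa$ is bounded
independently of $B$ whenever $ap'>1$. Consequently $m_X(D)\ge ckR^{a_0}$ for
every $a_0<2a-1$, with $c>0$ depending only on $a$, $a_0$ and $D$.

\section{Sample Sizes}\label{sec:sample}

The preceding results combine as follows.

\begin{corollary}\label{cor}
Fix $D\ge4$. In the statements below, the exponent $C$ is absolute, and
$c_1,c_2>0$ depend only on $D$ and $p$.
\begin{enumerate}
\item[(a)] If $1<p\le2$, then for all $g$, $s$ and $B$,
\[
c_1(k+sL)\le m_p(D)\le c_2(k+sL).
\]
\item[(b)] If $2<p<\infty$ and $B,s\ge L$, then
\[
c_1\frac{kL^{1-2/p}}{(\log2L)^C}\le m_p(D)
\le c_2\,k\min\big\{B^{1-2/p},\ L^{1-2/(p^2-2p+2)}\big\}.
\]
\item[(c)] If $B,s\ge L$, then
\[
c_1\frac{kL}{(\log2L)^C}\le m_\infty(D)\le\max_Xm_X(D)\le c_2\,kL .
\]
\item[(d)] If $B\ge(4s)^{g-1}$ and $R=\min\{s,L\}$, then
\[
c_1\frac{kR}{(\log2R)^C}\le m_\infty(D)\le c_2\,kR .
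\]
\end{enumerate}
The lower bounds in (b)--(d) also hold for every matrix with which
$\ell_1/\ell_p$ minimization exactly recovers all group $k$-sparse vectors.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:known}(a), Theorem
\ref{thm:lower} and Lemma \ref{lem:nsp}. The upper bounds follow from Theorem
\ref{thm:known}(b) and (\ref{eq:all})--(\ref{eq:few}).
\end{proof}

Pure sparsity requires order $kL$ measurements. So when $B,s\ge L$, group
structure removes the whole factor $L$ if $1<p\le2$. It removes a power of $L$
strictly between zero and one if $2<p<\infty$. If $p=\infty$, it removes at
most a power of $\log L$.

These conclusions are asymptotic. The exponent $C$ has not been optimized, and
the lower bound gives no numerical information at the problem sizes from
computational biology considered in \cite{AV14}.

\section{Conclusions}\label{sec:concl}

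Decomposability is enough for near-ideal behavior, but the inner norm decides
how many measurements that behavior costs. Among the $\ell_1/\ell_p$-norms with
$p>1$, the rate of the group LASSO is attainable if and only if $p\le2$. For
$p>2$ the obstruction applies to all matrices and all algorithms, and for
$p=\infty$ it cancels essentially the whole advantage of group sparsity.

Several questions are not settled here. We do not know whether the power of
$\log R$ in Theorem \ref{thm:lower} can be removed. For $2<p<\infty$ and groups
much larger than $L$, the exponents in Corollary \ref{cor}(b) differ. For $p>2$
and groups much smaller than $L$, the bounds also do not match. The endpoint
$p=1$, studied in \cite{IR13}, is covered only by (\ref{eq:all}) and
(\ref{eq:few}).

\end{document}
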